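\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\spn}{span}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Assump}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\title[First-order dynamics without full actuation]{Global stabilizability of first-order dynamics in second-order systems without full actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much actuation a second-order system on a compact Riemannian manifold needs in order to reproduce the dynamics of a prescribed vector field $X$.
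Kvalheim showed that full actuation suffices to make the graph of $X$ globally exponentially stable and normally hyperbolic.
For systems whose forces are the linear combinations of finitely many smooth input fields, we replace full actuation by the assumption that $X$ is a smooth combination of the inputs.
Under this assumption, local exponential stabilizability of the graph by smooth feedback implies global exponential stabilizability at the same rate.
We also give a necessary and sufficient condition for every rate, and with it every finite order of normal hyperbolicity, to be attainable.
When this condition holds and $X$ has no zeros or the inputs have constant rank, the closed loop can be chosen complete in backward time as well.
For generic $X$, three inputs depending on $X$ suffice in every dimension.
Finally, we strengthen Kvalheim's obstruction for underactuated systems.
The Euler characteristic can be replaced by the index of $X$ in any isolating neighborhood, and underactuation, in the form of a distribution whose normal bundle has zero real Euler class, is needed only at zero velocity near the zeros in that neighborhood.
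\end{abstract}

\maketitle

\section{Introduction}
Let $Q$ be a compact connected Riemannian manifold of dimension $n\geq 1$ with Levi-Civita connection $\nabla$.
We consider second-order control systems
\begin{equation}\label{eq:general}
\nabla_{\dot q}\dot q=F(u)
\end{equation}
in the framework of \cite{Kva26}, and especially the affine connection systems
\begin{equation}\label{eq:inputs}
\nabla_{\dot q}\dot q=u_1g_1(q)+\dots+u_mg_m(q),\qquad u\in\R^m,
\end{equation}
whose inputs $g_1,\dots,g_m$ are smooth vector fields \cite{BL05}.
Given a vector field $X$ on $Q$, the goal is a feedback law under which all solutions come to obey $\dot q=X(q)$.
Geometrically, the graph $X(Q)\subset TQ$ is to be stabilized.

This problem goes back to Koditschek \cite{Kod87}.
Using a geometric form of Koditschek's feedback, Kvalheim proved that a fully actuated system can make $X(Q)$ globally exponentially stable, $k$-normally attracting, and $k$-center bunching, with complete closed-loop dynamics \cite[Thm~1]{Kva26}.
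Every solution then approaches an individual trajectory of $X$ exponentially fast.
He also proved that $X(Q)$ cannot be asymptotically stabilized if $\chi(Q)\neq0$ and, near all zeros of $X$, the forces lie in a regular distribution that some continuous vector field avoids \cite[Thm~2]{Kva26}.
He asked for the optimal hypotheses of both theorems \cite[sec.~6]{Kva26}.

The earlier positive results we know for underactuated systems are local or concern particular systems.
Bullo obtained local exponential stabilization of relative equilibria from a linear controllability condition \cite{Bul00}, and Wan and Bernstein globally asymptotically stabilized the spin of a rigid body with two torques \cite{WB93}.
Virtual nonholonomic constraints can be stabilized when the inputs are transverse to the constraint \cite{SABC25}, but for the constraint $X(Q)$ this means full actuation.

Our first main result, Theorem~\ref{th:main}, removes full actuation from the positive theorem for smooth $X$.
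It concerns \eqref{eq:inputs} and assumes that $X$ is a smooth combination of the inputs, which is automatic under full actuation.
It says that $X(Q)$ can be globally stabilized at every exponential rate, with normal attraction and center bunching of every finite order, if and only if $\nabla_XX$ is also such a combination and a linear controllability condition holds along the trajectories of $X$.
The closed loop is forward complete, and can be chosen complete if $X$ has no zeros or the inputs have constant rank.
As a consequence, for an open dense set of $X$ on any $Q$, three suitable inputs suffice, whereas full actuation requires at least $n$ (Corollary~\ref{cor:three}).

The global statement comes from our second main result, Theorem~\ref{th:global}.
Under the same assumption on $X$, any smooth feedback that stabilizes $X(Q)$ locally at some exponential rate can be modified away from $X(Q)$ so as to stabilize it globally at that rate.
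Neither theorem holds if the assumption on $X$ is deleted (Example~\ref{ex:one-torque}).

Our third main result, Theorem~\ref{th:negative}, contains \cite[Thm~2]{Kva26} and also applies when $\chi(Q)=0$.
It replaces $\chi(Q)$ by the index of $X$ in an arbitrary isolating neighborhood.
It constrains only the forces available at zero velocity near the zeros in that neighborhood, and it replaces the avoiding vector field by the vanishing of a real Euler class, which is automatic in odd corank.

The proofs of the positive results use a change of speed.
If $X$ and $\nabla_XX$ are combinations of the inputs, then the trajectories of $X$ can be followed at any speed; this is the decoupling property of Bullo and Lynch \cite{BL01}.
A local stabilizer of $X(Q)$ rescales to a stabilizer of $(\lambda X)(Q)$ whose basin has width proportional to $\lambda$.
We use this to accelerate along $X$, remove the error at high speed, and slow down again, all by one smooth static feedback.
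Multiples of a target field also appear in passive velocity field control \cite{LH99}.
We eliminate $\lambda$ by minimizing a Lyapunov function over it, as in the minimum projection method \cite{NYN09,KNS16}.
The local linear theory is classical \cite{Kle70,IMK72,JN98,AJP16}, and we prove what we need of it.
The proof of the negative result is a fixed point index argument in the spirit of \cite{Srz85,McC89}.
For related obstructions see \cite{Bro83,KK22,JSJ26}, and see \cite{Kap22} for an earlier use of isolated invariant sets in this context.

Section~\ref{sec:prelim} fixes terminology.
The positive results are stated in section~\ref{sec:positive} and proved in section~\ref{sec:positive-proof}.
The negative result is stated in section~\ref{sec:negative} and proved in section~\ref{sec:negative-proof}.
Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
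Manifolds have no boundary, and smooth means $C^\infty$.
We write $\pi\colon TQ\to Q$ for the projection and $|\cdot|$ for the Riemannian norm.
Base points are omitted when they are clear.
The \concept{velocity error} of $v\in T_qQ$ is $z=z(v)=v-X(q)$.

Until section~\ref{sec:negative}, the system is \eqref{eq:inputs} and $X$ is smooth.
The rank of $g_1(q),\dots,g_m(q)$ may vary with $q$.
A vector field is \concept{actuated} if it equals $\sum_i f_ig_i$ with $f_i\in C^\infty(Q)$.
An endomorphism $K$ of $TQ$ is \concept{actuated} if $Ky=\sum_ik_i(y)g_i$ for smooth one-forms $k_i$.
An \concept{admissible force} is a map $G(v)=\sum_iu_i(v)g_i(\pi(v))$ with $u_i\in C^\infty(TQ)$.
Its \concept{closed loop} is the system $\nabla_{\dot q}\dot q=G(\dot q)$ on $TQ$.

We say that $G$ \concept{stabilizes $X(Q)$ locally at rate $a>0$} if there are $b>0$ and a neighborhood of $X(Q)$ such that every closed-loop solution starting there exists for all $t\geq0$ and satisfies
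\begin{equation}\label{eq:rate}
|z(\dot q(t))|\leq be^{-at}|z(\dot q(0))|.
\end{equation}
It does so \concept{globally} if the neighborhood can be taken to be $TQ$.

Let $\nabla X$ be the endomorphism $y\mapsto\nabla_yX$, and let $L=\max_Q\|\nabla X\|$.
The \concept{symmetric product} of $X$ with a vector field $Y$ is denoted by
\[
\cA Y=\nabla_XY+\nabla_YX.
\]
An \concept{adjoint solution} is a curve $\xi(t)\in T^*_{q(t)}Q$, $t\in\R$, satisfying
\begin{equation}\label{eq:adjoint}
\dot q=X(q),\qquad\nabla_{\dot q}\xi=\xi\circ\nabla X.
\end{equation}

\section{Stabilizability without full actuation}\label{sec:positive}
\subsection{Normal linearization and normal attraction}
The graph $X(Q)$ is invariant for the closed loop of an admissible force $G$ exactly when $G\circ X=\nabla_XX$.
In that case $\nabla_XX$ is actuated, and so is the endomorphism $Ky=\frac{d}{ds}G(X+sy)|_{s=0}$.
Along solutions,
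\begin{equation}\label{eq:error}
\nabla_{\dot q}z=G(X+z)-\nabla_XX-\nabla_zX=Kz-\nabla_zX+O(|z|^2).
\end{equation}
Identify the normal bundle of $X(Q)$ with $TQ$ by means of the vertical directions.
By \eqref{eq:error}, the linear flow $\Psi$ induced on it is the flow of
\begin{equation}\label{eq:normal}
\dot q=X(q),\qquad\nabla_{\dot q}y=Ky-\nabla_yX.
\end{equation}
For a smooth Riemannian metric $P$ on $Q$, the derivative of $P(y,y)$ along \eqref{eq:normal} is the quadratic form
\[
\cL_KP(y)=(\nabla_XP)(y,y)+2P(y,Ky-\nabla_yX).
\]
Along the closed loop we have
\begin{equation}\label{eq:local-lyap}
\tfrac{d}{dt}P(z,z)=\cL_KP(z)+O(|z|^3).
\end{equation}

The next definition is \cite[Def.~1]{Kva26}, specialized to $X(Q)$.
Let $\varphi$ be the flow of $X$, and let $\ell^-_q(t)$ and $\ell^+_q(t)$ be the least and greatest singular values of $T_q\varphi^t$.

\begin{Def}\label{def:naim}
Let $k\geq1$.
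The invariant manifold $X(Q)$ is a \concept{$k$-normally attracting invariant manifold ($k$-NAIM)} if there are $b,c>0$ such that
\[
\|\Psi^t|_{T_qQ}\|\leq be^{-ct}\ell^-_q(t)^i
\]
for all $q\in Q$, $t\geq0$, and integers $0\leq i\leq k$.
It is \concept{$k$-center bunching} if, with the same quantifiers, $\ell^+_q(t)^i\|\Psi^t|_{T_qQ}\|\leq be^{-ct}\ell^-_q(t)$.
\end{Def}

\subsection{Results}
The following turns out to be the exact condition for Theorem~\ref{th:main}.

\begin{Assump}\label{as:positive}
The vector field $\nabla_XX$ is actuated, and no nonzero adjoint solution satisfies $\xi(t)(g_i)=0$ for all $i$ and all $t\in\R$.
\end{Assump}

Its second part can be verified by differentiation.

\begin{Prop}\label{prop:rank}
The second part of Assumption~\ref{as:positive} holds if
\begin{equation}\label{eq:rank}
\spn\{(\cA^jg_i)(q):j\geq0,\ 1\leq i\leq m\}=T_qQ\quad\text{for all }q\in Q.
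\end{equation}
The converse is true if $Q$, its metric, $X$, and the $g_i$ are real analytic.
\end{Prop}

\begin{proof}
By \eqref{eq:adjoint}, the $j$th derivative of $t\mapsto\xi(t)(g_i)$ is $\xi(t)(\cA^jg_i)$.
This gives the first claim.
If \eqref{eq:rank} fails at $q$, take $\xi(0)\neq0$ annihilating the span.
Then all derivatives of $\xi(t)(g_i)$ vanish at $t=0$, so in the analytic case these functions vanish identically.
\end{proof}

\begin{Th}\label{th:main}
For the system \eqref{eq:inputs} and any actuated vector field $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:positive} holds.
\item[(ii)] Some admissible force stabilizes $X(Q)$ locally at some rate $a>L$.
\item[(iii)] For every $a>0$ and $k\geq1$, some admissible force stabilizes $X(Q)$ globally at rate $a$ and makes it a $k$-NAIM and $k$-center bunching.
\end{enumerate}
If these conditions hold, and if $X$ has no zeros or $g_1,\dots,g_m$ have constant rank, then the closed loop in (iii) can be chosen complete in both time directions.
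\end{Th}

\begin{Th}\label{th:global}
For the system \eqref{eq:inputs}, let $X$ be actuated and let an admissible force $G_0$ stabilize $X(Q)$ locally at rate $a>0$.
Then some admissible force agrees with $G_0$ on a neighborhood of $X(Q)$ and stabilizes $X(Q)$ globally at rate $a$.
\end{Th}

\begin{Rem}\label{rem:compare}
The existence statements apply to any system \eqref{eq:general} that can realize all admissible forces by feedback.
This covers drift terms that the inputs can cancel.
It also covers the fully actuated systems of \cite[Thm~1]{Kva26}: take any $g_i$ spanning every tangent space, so that all smooth vector fields are actuated and \eqref{eq:rank} holds with $j=0$.
Thus, for smooth $X$, Theorem~\ref{th:main} contains the stabilizability assertion of that theorem, including completeness.
As there, normal attraction implies that each solution converges exponentially to a single trajectory in $X(Q)$ \cite[Thm~4.1]{HPS77}.
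\end{Rem}

\begin{Rem}\label{rem:local}
The proof of (i)$\Leftrightarrow$(ii) does not use that $X$ is actuated.
Theorem~\ref{th:global} also applies when only slow rates are attainable.
Since it preserves the feedback near $X(Q)$, it preserves whatever normal attraction or bunching $G_0$ provides.
\end{Rem}

Recall that $y$ is \concept{cyclic} for an endomorphism $A$ if $y,Ay,A^2y,\dots$ span the space.

\begin{Cor}\label{cor:three}
Let $Q$ be any compact connected Riemannian manifold.
\begin{enumerate}
\item[(a)] Suppose that the smooth field $X$ has finitely many zeros, possibly none, and that $\nabla X$ has a cyclic vector at each of them.
Then Theorem~\ref{th:main}(iii) holds with the three inputs $X$, $\nabla_XX$, $Y$ for some smooth $Y$.
These $X$ include a $C^\infty$-open and dense set.
\item[(b)] For $X$ in a $C^\infty$-open and dense subset of the nowhere-zero vector fields, Theorem~\ref{th:main}(iii) holds with the two inputs $X$, $\nabla_XX$.
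\end{enumerate}
\end{Cor}

\begin{Rem}\label{rem:one}
If $n\geq2$ and $X$ has a nondegenerate zero $q$, then no single input $g$ satisfies (ii).
Indeed, (i) would give $\nabla_XX=fg$, and $\nabla_XX$ vanishes at $q$ with invertible derivative $(\nabla X)^2$.
This forces $g(q)=0$, so every adjoint solution over $q$ annihilates $g$.
\end{Rem}

\begin{Ex}\label{ex:torus}
On the flat torus with angles $\theta_0,\dots,\theta_{2l}$, let
\[
X=g_1=\partial_0,\qquad g_2=\sum_{j=1}^{l}\bigl(\cos(j\theta_0)\,\partial_{2j-1}+\sin(j\theta_0)\,\partial_{2j}\bigr).
\]
Here $\nabla_XX=0$ and $\cA$ is differentiation in $\theta_0$.
The coefficients of $g_2$ are linearly independent analytic functions, so \eqref{eq:rank} holds.
A regular distribution of rank two therefore yields (iii), with complete dynamics, in dimension $2l+1$ for every $l\geq1$.
\end{Ex}

\begin{Ex}\label{ex:body}
Consider a rigid body, so that $Q=SO(3)$, with principal moments $I_1,I_2,I_3$ and corresponding left-invariant fields $e_1,e_2,e_3$.
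Its free motion obeys
\[
\dot\Omega=(c_1\Omega_2\Omega_3,\ c_2\Omega_3\Omega_1,\ c_3\Omega_1\Omega_2),
\]
where $c_1=(I_2-I_3)/I_1$ and $c_2,c_3$ are defined cyclically.
For $X=e_1$, polarization gives
\[
\nabla_XX=0,\qquad\cA e_2=-c_3e_3,\qquad\cA e_3=-c_2e_2.
\]
With inputs $e_1,e_2$ and $I_1\neq I_2$, condition \eqref{eq:rank} holds.
The global asymptotic stability in \cite{WB93} and \cite[Ex.~3]{Kva26} thus improves to (iii), with complete dynamics.
\end{Ex}

\begin{Ex}\label{ex:one-torque}
In Example~\ref{ex:body}, let $I_1<I_3<I_2$, so that $c_1,c_2>0$, and use the single input $g=\sqrt{c_1}\,e_1+\sqrt{c_2}\,e_2$.
The fields $g,\cA g,\cA^2g$ are independent, so (i) and (ii) hold by Remark~\ref{rem:local}.
However, $h=\sqrt{c_2}\,\Omega_1-\sqrt{c_1}\,\Omega_2$ satisfies $\dot h=-\sqrt{c_1c_2}\,\Omega_3h$ for every control.
The set $\{h=0\}$ is therefore invariant, while $h=\sqrt{c_2}$ on $X(Q)$, so global stabilization is impossible.
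Hence the hypothesis that $X$ is actuated cannot be deleted from Theorem~\ref{th:main} or Theorem~\ref{th:global}.
\end{Ex}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:global}}\label{sec:positive-proof}
\subsection{The linear theory}

\begin{Lem}\label{lem:linearize}
Suppose that an admissible force stabilizes $X(Q)$ locally at rate $a$.
Then $|\Psi^ty|\leq be^{-at}|y|$ for $t\geq0$, and there are a smooth metric $P$ and $\alpha>0$ such that
\begin{equation}\label{eq:LP}
\cL_KP(y)\leq-2\alpha P(y,y)\quad\text{for all }y\in TQ.
\end{equation}
If $a>(k+1)L$, then $X(Q)$ is a $k$-NAIM and $k$-center bunching.
\end{Lem}

\begin{proof}
By \eqref{eq:rate}, $X(Q)$ is invariant.
Apply \eqref{eq:rate} to the initial velocity $X+sy$, divide by $s$, and let $s\downarrow0$ to get the bound on $\Psi$.
Choose $\tau>0$ with $be^{-a\tau}<1$ and put $P(y,y)=\int_0^\tau|\Psi^ty|^2\,dt$.
Then $\cL_KP(y)=|\Psi^\tau y|^2-|y|^2$ is negative definite, which gives \eqref{eq:LP} by compactness.
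Finally, $J=T\varphi^t(y)$ satisfies $\nabla_XJ=\nabla_JX$.
Hence $e^{-Lt}\leq\ell^-_q(t)\leq\ell^+_q(t)\leq e^{Lt}$, and Definition~\ref{def:naim} holds with $c=a-(k+1)L$.
\end{proof}

The next lemma is the Gramian construction of \cite{Kle70,IMK72}, carried out over the flow of $X$.

\begin{Lem}\label{lem:gramian}
Under Assumption~\ref{as:positive}, for every $\alpha>0$ there are an actuated endomorphism $K$ and a smooth metric $P$ satisfying \eqref{eq:LP}.
\end{Lem}

\begin{proof}
There is $\tau>0$ such that no nonzero adjoint solution annihilates all $g_i$ throughout $[0,\tau]$.
Otherwise, after shifting time and normalizing, we would have adjoint solutions $\xi_j$ with $|\xi_j(0)|=1$ that annihilate all $g_i$ on $[-j,j]$.
A subsequential limit would violate Assumption~\ref{as:positive}.
Therefore
\[
H(\xi,\xi)=\int_0^\tau e^{-2\alpha t}\sum_i\xi(t)(g_i)^2\,dt,\qquad\xi(0)=\xi,
\]
is a smooth positive definite form on $T^*Q$.
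Differentiate $H$ along an adjoint solution and discard the nonnegative term from the upper limit of integration.
This gives
\[
(\nabla_XH)(\xi,\xi)+2H(\xi\circ\nabla X,\xi)\geq2\alpha H(\xi,\xi)-\sum_i\xi(g_i)^2.
\]
Let $P$ be the metric dual to $H$, and let $\xi=P(y,\cdot)$.
Then $(\nabla_XH)(\xi,\xi)=-(\nabla_XP)(y,y)$ and $H(\xi\circ\nabla X,\xi)=P(y,\nabla_yX)$, so
\[
(\nabla_XP)(y,y)-2P(y,\nabla_yX)\leq-2\alpha P(y,y)+\sum_iP(y,g_i)^2.
\]
Take $Ky=-\frac12\sum_iP(y,g_i)g_i$.
\end{proof}

\subsection{A Lyapunov function with a speed parameter}\label{subsec:speed}
In this subsection $X$ and $\nabla_XX$ are actuated, and $K,P,\alpha$ satisfy \eqref{eq:LP} with $K$ actuated.
Multiplying $P$ by a large constant preserves \eqref{eq:LP} and ensures that
\begin{equation}\label{eq:cubic}
|(\nabla_yP)(y,y)|\leq\tfrac{\alpha}{5}P(y,y)^{3/2}.
\end{equation}
We will write velocities as $v=\lambda X+y$.
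For $(y,\lambda)\in TQ\times\R$ set
\[
R=P(y,y),\quad\rho=\sqrt{1+R},\quad\sigma=\lambda/\rho,\quad E=\lambda\,\cL_KP(y)+(\nabla_yP)(y,y).
\]
The letter $C$ denotes positive constants that do not depend on $(y,\lambda)$ or on the gain $N$ introduced below.
From \eqref{eq:LP}, \eqref{eq:cubic}, and $R^{3/2}\leq\rho R$ we obtain
\begin{equation}\label{eq:E}
\begin{gathered}
|E|\leq C(\rho+|\lambda|)R,\\
E\leq-\alpha\lambda R\ \text{ if }\sigma\geq\tfrac15,\qquad E\geq0\ \text{ if }\sigma\leq-\tfrac15.
\end{gathered}
\end{equation}

Fix a smooth $\psi\colon\R\to\R$ with $\psi=0$ on $(-\infty,1]$, $0\leq\psi''\leq1$, and $\psi''=1$ on $[2,\infty)$.
Then $\max(0,s-2)\leq\psi'(s)\leq|s|$ and $0\leq\psi(s)\leq s^2/2$.
Fix also a smooth $\beta\colon\R\to[0,1]$ equal to $1$ on $(-\infty,\frac15]$ and to $0$ on $[\frac14,\infty)$.
Given $\delta\in(0,1]$ and $N>0$, define
\begin{align*}
W(R,\lambda)&=\delta R+(\lambda-1)^2+\psi(\rho-\lambda),\\
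\mu(R,\lambda)&=-N\bigl(1+\rho\beta(\sigma)\bigr)W_\lambda,
\end{align*}
where subscripts on $W$ denote partial derivatives.
Since $0\leq\rho-1\leq\sqrt R$,
\begin{equation}\label{eq:W}
\delta R+(\lambda-1)^2\leq W\leq2R+2(\lambda-1)^2.
\end{equation}
The bounds on $\psi'$ give
\begin{equation}\label{eq:dW}
\delta\leq W_R\leq\frac{2(\rho+|\lambda|)}{\rho},\qquad W_\lambda=2(\lambda-1)-\psi'(\rho-\lambda)\leq3\lambda-\rho.
\end{equation}

\begin{Lem}\label{lem:decrease}
Fix $a>0$ and $\delta\in(0,1]$.
For every sufficiently large $N$ there are $c,c'>0$ such that $\Delta=W_RE+W_\lambda\mu$ satisfies
\[
\Delta\leq-cW\quad\text{and}\quad\Delta\leq c'-4aW\qquad\text{on }TQ\times\R.
\]
\end{Lem}

\begin{proof}
Suppose first that $\sigma\leq\frac15$.
Then
\begin{equation}\label{eq:push}
-W_\lambda\geq\rho-3\lambda\geq\tfrac13(\rho+|\lambda|).
\end{equation}
Using \eqref{eq:E}, \eqref{eq:dW}, $R\leq\rho^2$, and $\beta(\sigma)=1$, we get
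\[
\Delta\leq(C-N/9)\,\rho\,(\rho+|\lambda|)^2.
\]
Since $\rho\geq1$ and $W\leq C(\rho+|\lambda|)^2$, this is at most $-4aW$ for large $N$.

Suppose next that $\sigma\geq\frac15$.
By \eqref{eq:E} and \eqref{eq:dW},
\[
\Delta\leq-\tfrac{\alpha\delta}{5}\rho R-NW_\lambda^2.
\]
We have $W_{\lambda\lambda}\geq2$ and $|W_\lambda(R,1)|\leq\rho-1\leq\sqrt R$, so $2|\lambda-1|\leq|W_\lambda|+\sqrt R$.
Thus \eqref{eq:W} gives $W\leq3R+W_\lambda^2$, and $\Delta\leq-cW$ follows.
If $N\geq4a$, then also $\Delta+4aW\leq(12a-\alpha\delta\rho/5)R$.
The right side is bounded above for $R\geq0$.
\end{proof}

Now let $\lambda,w\colon TQ\to\R$ be smooth functions, put $y=v-\lambda(v)X$, and consider the admissible force
\begin{equation}\label{eq:force}
G(v)=\lambda^2\nabla_XX+\lambda Ky+wX.
\end{equation}
Along its closed loop, $\dot q=\lambda X+y$, so
\[
\nabla_{\dot q}y=G-\dot\lambda X-\lambda\nabla_{\dot q}X=\lambda(Ky-\nabla_yX)+(w-\dot\lambda)X.
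\]
Consequently
\begin{equation}\label{eq:Rdot}
\dot R=E+2(w-\dot\lambda)P(y,X),
\end{equation}
and the function $V(v)=W(R,\lambda)$ on $TQ$ satisfies
\begin{equation}\label{eq:Vdot}
\dot V=W_RE+2(w-\dot\lambda)W_RP(y,X)+W_\lambda\dot\lambda.
\end{equation}
We will make two choices of $\lambda$ and $w$ for which $\dot V=\Delta$.
The next lemma then converts Lemma~\ref{lem:decrease} into a global rate.

\begin{Lem}\label{lem:rate}
Let an admissible force stabilize $X(Q)$ locally at rate $a$.
Suppose that a smooth function $V$ on $TQ$ lies between two positive multiples of $|z|^2$, that $\dot V\leq-cV$ everywhere for some $c>0$, and that $\dot V\leq-2aV$ outside a compact set.
Then the force stabilizes $X(Q)$ globally at rate $a$.
\end{Lem}

\begin{proof}
Sublevel sets of $V$ are compact, so solutions exist for all $t\geq0$.
Choose $0<V_0<V_1$ such that \eqref{eq:rate} holds for initial conditions in $\{V\leq V_0\}$ and $\dot V\leq-2aV$ on $\{V\geq V_1\}$.
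Every solution spends time at most $c^{-1}\log(V_1/V_0)$ between these two levels.
Concatenating the estimates on the at most three resulting time intervals gives \eqref{eq:rate} with a constant independent of the initial condition.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Since $X(Q)$ is invariant for $G_0$, the field $\nabla_XX$ is actuated.
Let $K$ be the fiber derivative of $G_0$ along $X$, take $P,\alpha$ from Lemma~\ref{lem:linearize}, and rescale $P$ so that \eqref{eq:cubic} holds.
The metrics
\[
P_\delta(z,z)=P(z,z)-\frac{\delta P(z,X)^2}{1+\delta P(X,X)}
\]
converge to $P$ in $C^1$ as $\delta\to0$.
Fix $\delta\in(0,1]$ so small that $\cL_KP_\delta$ is negative definite.
Then fix $N$ as in Lemma~\ref{lem:decrease}.

For $v\in TQ$, consider the function
\[
\R\ni\lambda\longmapsto W\bigl(P(v-\lambda X,v-\lambda X),\lambda\bigr).
\]
Here $R$ and $\rho$ are convex functions of $\lambda$, and $\psi$ is convex and nondecreasing.
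The second derivative of this function is therefore at least $2$, even where $X$ vanishes.
It has a unique minimizer $\lambda(v)$, which is smooth in $v$ by the implicit function theorem and is characterized by
\begin{equation}\label{eq:critical}
W_\lambda=2W_RP(y,X).
\end{equation}
Let $G_1$ be the force \eqref{eq:force} with this $\lambda$ and with $w=\mu$.
By \eqref{eq:critical}, the terms containing $\dot\lambda$ cancel in \eqref{eq:Vdot}, leaving $\dot V=\Delta$.
Comparison with $\lambda=1$ in \eqref{eq:W} gives $V\leq2P(z,z)$.
Since $z=y+(\lambda-1)X$, \eqref{eq:W} also gives $|z|^2\leq CV$.
By Lemma~\ref{lem:decrease}, $V$ satisfies the inequalities of Lemma~\ref{lem:rate} for $G_1$.

On $X(Q)$ we have $y=0$ and $\lambda=1$.
Near $X(Q)$ it follows that $\rho-\lambda<1$, so $\psi$ contributes neither to $V$ nor to \eqref{eq:critical}.
There,
\[
V=\min_{s\in\R}\bigl(\delta P(z-sX,z-sX)+s^2\bigr)=\delta P_\delta(z,z).
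\]
By \eqref{eq:local-lyap} and the choice of $\delta$, the closed loop of $G_0$ also satisfies $\dot V\leq-cV$ on a precompact neighborhood $O$ of $X(Q)$, after decreasing $c$.
Let $\eta\colon TQ\to[0,1]$ be smooth, supported in $O$, and equal to $1$ near $X(Q)$.
Put $G=\eta G_0+(1-\eta)G_1$.
Since $\dot V$ depends affinely on the force, $\dot V\leq-cV$ holds everywhere for $G$.
As $G=G_0$ near $X(Q)$ and $G=G_1$ outside $O$, Lemma~\ref{lem:rate} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (iii) implies (ii).

Assume (ii).
Invariance of $X(Q)$ shows that $\nabla_XX$ is actuated.
Let $\xi$ be an adjoint solution annihilating all $g_i$ at all times, and let $y\in T_{q(0)}Q$.
By \eqref{eq:adjoint} and \eqref{eq:normal}, $\frac{d}{dt}\xi(t)(\Psi^ty)=\xi(t)(K\Psi^ty)=0$.
Since $|\xi(t)|\leq e^{Lt}|\xi(0)|$ for $t\geq0$, Lemma~\ref{lem:linearize} gives
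\[
|\xi(0)(y)|\leq be^{(L-a)t}|\xi(0)|\,|y|\longrightarrow0.
\]
Hence $\xi=0$, which proves (i).

Assume (i), and fix $a$ and $k$.
We may increase $a$ so that $a>(k+1)L$.
Take $K,P$ from Lemma~\ref{lem:gramian} with $\alpha=4a$.
By \eqref{eq:local-lyap}, the admissible force $G_0=\nabla_XX+Kz$ stabilizes $X(Q)$ locally at rate $a$.
Theorem~\ref{th:global} and Lemma~\ref{lem:linearize} now give (iii).

It remains to prove the completeness assertion.
By Lemma~\ref{lem:linearize}, it is enough to find a complete closed loop with global rate $a$.

\emph{Inputs of constant rank.}
If the rank is $n$, then Koditschek's force $G(v)=\nabla_vX-az$ is admissible.
It gives $|z(t)|=e^{-at}|z(0)|$ for all $t$, as in \cite{Kva26}, so the closed loop is complete.
If the rank is less than $n$, then $X$ is a section of the proper subbundle $\cD$ spanned by the inputs.
At a zero $q$ of $X$, the image of $\nabla X$ would lie in $\cD_q$.
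A nonzero covector annihilating $\cD_q$ would then be a constant adjoint solution, contrary to (i).
So $X$ has no zeros, which is the remaining case.

\emph{Nowhere-zero $X$: the feedback.}
Rescale $P$ to satisfy \eqref{eq:cubic}, take $\delta=1$, and let $N\geq a$ be large.
In \eqref{eq:force} we now use the one-form $\lambda(v)=P(v,X)/P(X,X)$, so that $P(y,X)=0$.
Since $\lambda(X)=1$, we have $\dot\lambda=w+h$ for a smooth function $h$ on $TQ$ that does not depend on $w$.
Choose $w=\mu-h$.
Then \eqref{eq:Rdot} and \eqref{eq:Vdot} give
\[
\dot R=E,\qquad\dot\lambda=\mu,\qquad\dot V=\Delta.
\]
The splitting $z=y+(\lambda-1)X$ is $P$-orthogonal, so $V$ is comparable to $|z|^2$ by \eqref{eq:W}.
Near $X(Q)$ we have
\[
V=R+(\lambda-1)^2,\qquad\dot R\leq-\alpha R/2,\qquad\dot\lambda=-2N(\lambda-1),
\]
and hence $\dot V\leq-2aV$.
Lemmas~\ref{lem:decrease} and~\ref{lem:rate} give global stabilization at rate $a$.

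\emph{Nowhere-zero $X$: backward completeness.}
Where $|\sigma|\leq\frac15$, the bounds \eqref{eq:E} and \eqref{eq:push} give $|\dot\rho|\leq C\rho^2$ and $\mu\geq N\rho^2/3$.
For large $N$ it follows that
\begin{equation}\label{eq:sigma}
\dot\sigma=(\mu-\sigma\dot\rho)/\rho\geq\rho\qquad\text{where }|\sigma|\leq\tfrac15.
\end{equation}
A solution therefore meets each level $\sigma=\pm\frac15$ at most once.
Suppose that a maximal solution has a finite left endpoint $t_*$.
Then one of the following holds throughout some interval $(t_*,t_1]$.
\begin{itemize}
\item $\sigma\geq\frac15$.
If $\sigma\leq\frac14$, then $\mu>0$ by \eqref{eq:dW}.
Otherwise $\mu=-NW_\lambda\geq-2N\lambda$.
In both cases $\dot\lambda\geq-2N\lambda$, so the positive function $\lambda$ is bounded on $(t_*,t_1]$.
So is $\rho\leq5\lambda$.
\item $|\sigma|\leq\frac15$.
By \eqref{eq:sigma}, $\int_{t_*}^{t_1}\rho\,dt\leq\frac25$.
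Since $|\frac{d}{dt}\log\rho|\leq C\rho$, the function $\rho$ is bounded.
So is $|\lambda|\leq\rho/5$.
\item $\sigma\leq-\frac15$.
By \eqref{eq:E}, $\dot R\geq0$, so $\rho\leq\rho(t_1)$.
Then $|\dot\lambda|$ is at most a constant multiple of $1+|\lambda|$, and $\lambda$ is bounded.
\end{itemize}
In each case the solution stays in a compact subset of $TQ$ as $t\downarrow t_*$, contradicting maximality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
In both parts $X$ and $\nabla_XX$ are actuated, so it suffices to arrange \eqref{eq:rank}.
The $n\times2n$ matrices of rank less than $n$ form a finite union of submanifolds of codimension at least $n+1$.
By the jet transversality theorem \cite[ch.~3]{Hir76}, the jets of a residual set of vector fields avoid any given finite union of submanifolds of codimension greater than $n$ in the jet bundle.

(a) In coordinates, $\cA^jY$ equals $D^jY(X,\dots,X)$ plus terms involving lower derivatives of $Y$.
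Over $\{X\neq0\}$, the map sending the $(2n-1)$-jet of $Y$ to $(Y,\cA Y,\dots,\cA^{2n-1}Y)$ is thus triangular with surjective diagonal blocks, and is a submersion.
For a dense set of $Y$, these $2n$ vectors therefore span wherever $X\neq0$.
At a zero $q$ we have $(\cA^jY)(q)=(\nabla X)^jY(q)$.
Requiring $Y(q)$ to be cyclic at each of the finitely many zeros is a nonempty open condition on $Y$.
Some $Y$ meets both requirements, and then \eqref{eq:rank} holds.
Finally, the fields whose zeros are all nondegenerate with distinct complex eigenvalues form an open dense set, and they satisfy the hypothesis.

(b) By induction on $j\geq1$, $\cA^jX$ equals $2D^jX(X,\dots,X)$ plus a smooth function of the $(j-1)$-jet of $X$.
On the $2n$-jets with $X\neq0$, the map to $(\cA X,\dots,\cA^{2n}X)$ is again a submersion.
These vectors thus span everywhere for a dense set of nowhere-zero $X$.
The condition is open because $Q$ is compact.
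\end{proof}

\section{Non-stabilizability for arbitrary Euler characteristic}\label{sec:negative}
We return to the general system \eqref{eq:general}.
It consists of a topological space $U$ and continuous maps $\pi_U,F\colon U\to TQ$ with $\pi\circ F=\pi\circ\pi_U$.
A \concept{feedback law} is a continuous section $u$ of $\pi_U$.
The vector field $X$ is now only assumed continuous.

If the zeros of a continuous vector field $Y$ in an open set $O$ form a compact set, we write $\ind(Y,O)$ for their total Poincar\'e--Hopf index.
For a compact set $B$ with no zeros on its topological boundary $\partial B$, we put $\ind(Y,B)=\ind(Y,\interior B)$.
A compact set $B\subset Q$ is an \concept{isolating neighborhood} for $X$ if no integral curve $\R\to B$ of $X$ meets $\partial B$.
In particular, $X$ then has no zeros on $\partial B$.

\begin{Assump}\label{as:negative}
There are an open neighborhood $O\subset Q$ of the zeros of $X$ in $B$ and a continuous subbundle $\cD\subset TO$ of positive corank such that $F(\pi_U^{-1}(0_q))\subset\cD_q$ for all $q\in O$.
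Moreover, the Euler class of $TO/\cD$, with real coefficients twisted by its orientation, is zero.
\end{Assump}

\begin{Rem}\label{rem:euler}
The Euler class vanishes if the corank is odd, or if some continuous vector field on $O$ is nowhere in $\cD$.
If $X$ has finitely many zeros in $B$, it vanishes after shrinking $O$.
\end{Rem}

\begin{Th}\label{th:negative}
Let $B$ be an isolating neighborhood for the continuous vector field $X$.
Suppose that $\ind(X,B)\neq0$ and that Assumption~\ref{as:negative} holds.
If $u$ is a feedback law for which $\nabla_{\dot q}\dot q=F\circ u(\dot q)$ has unique maximal solutions, then $X(Q)$ is not an asymptotically stable invariant set of this system.
\end{Th}

\begin{Rem}
The set $B=Q$ is always isolating, and $\ind(X,Q)=\chi(Q)$.
By Remark~\ref{rem:euler}, Theorem~\ref{th:negative} contains \cite[Thm~2]{Kva26}.
There is no conflict with Corollary~\ref{cor:three}(a), because near a zero of $X$ the three inputs used there need not lie in any subbundle of positive corank.
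\end{Rem}

\begin{Ex}
Give the rigid body of Example~\ref{ex:body} the inputs $e_1,e_2$, and add any continuous friction force that vanishes at rest.
Let $X$ be a $C^1$ vector field with at least one hyperbolic zero.
A small ball about that zero is isolating and has index $\pm1$.
Hence $X(SO(3))$ cannot be asymptotically stabilized, although $\chi(SO(3))=0$.
This remains true if a third torque is available everywhere outside that ball.
\end{Ex}

\begin{Ex}
Underactuation at an isolated zero is not by itself an obstruction.
On the flat $3$-torus let
\[
X=\sin\theta_2\,\partial_1+(2-\cos\theta_1-\cos\theta_3)\,\partial_3.
\]
Use the inputs $\partial_2$, $\partial_3$, and $\phi(\theta_2)\partial_1$, where $\phi$ is smooth, vanishes near $0$ and $\pi$, and is nonzero at $\pm\pi/2$.
Near both zeros of $X$, the inputs span a subbundle of corank one.
However, $\nabla_XX$ is a multiple of $\partial_3$ and $\cA\partial_2=\cos\theta_2\,\partial_1$, so Assumption~\ref{as:positive} holds by Proposition~\ref{prop:rank}.
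By Remark~\ref{rem:local}, $X(Q)$ is locally exponentially stabilizable.
\end{Ex}

\section{Proof of Theorem~\ref{th:negative}}\label{sec:negative-proof}
\subsection{The fixed point index}
Let $M$ be a topological manifold, $O\subset M$ an open set, and $h\colon O\to M$ a continuous map with compact fixed point set.
We use the following standard properties of its fixed point index $i(h,O)$; see \cite[sec.~VII.5]{Dol72}.
\begin{enumerate}
\item[(I1)] The index is unchanged if $O$ is replaced by a smaller open set containing the fixed points.
\item[(I2)] If $(t,x)\mapsto h_t(x)$ is continuous on an open subset of $[t_0,t_1]\times M$ with slices $O_t$, and $\{(t,x):h_t(x)=x\}$ is compact, then $i(h_t,O_t)$ is independent of $t$.
\item[(I3)] If $h$ takes values in a subspace $A\subset M$ that is a topological manifold, then $i(h,O)$ equals the index of $h\colon O\cap A\to A$.
\item[(I4)] If $M$ is Riemannian, $O$ is precompact, and $h$ is sufficiently close to the identity, then $i(h,O)$ is the Poincar\'e--Hopf index of $x\mapsto-\exp_x^{-1}h(x)$ in $O$.
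\end{enumerate}

\subsection{Proof}
Let $u$ be a feedback law with unique maximal solutions, and put $G=F\circ u$.
In the horizontal and vertical splitting determined by $\nabla$, the closed-loop vector field on $TQ$ is $f(v)=(v,G(v))$.
It generates a continuous local flow $\Phi$.

Suppose that $A=X(Q)$ is an asymptotically stable invariant set.
Choose $\varepsilon>0$ such that the compact set $\{|z|\leq\varepsilon\}$ lies in its basin.
On this set $|z\circ\Phi^t|\to0$ uniformly as $t\to\infty$.
Put
\[
\tilde B=\{v\in TQ:\pi(v)\in B,\ |z(v)|\leq\varepsilon\},
\]
and let $S$ be the compact set of points whose entire orbit lies in $\tilde B$.
Uniform attraction gives $S\subset A$.
Orbits in $A$ project to integral curves of $X$, and $B$ is isolating, so $S\subset\interior\tilde B$.
All zeros of $f$ in $\tilde B$ belong to $S$.

\begin{Lem}\label{lem:index}
In this situation, $\ind(-f,\tilde B)=\ind(-X,B)$.
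\end{Lem}

\begin{proof}
For $t>0$ define an open set and a compact set by
\[
O_t=\{v:\Phi^{[0,t]}(v)\subset\interior\tilde B\},\qquad C_t=\{v:\Phi^{[0,t]}(v)\subset\tilde B\}.
\]
The fixed points of $\Phi^t$ in $O_t$ are exactly its fixed points in $S$.
By (I2), the integers
\[
I=i(\Phi^t,O_t),\qquad I_A=i(\Phi^t|_A,O_t\cap A)
\]
do not depend on $t>0$.

We first evaluate them for small $t$.
For any Riemannian metric on $TQ$, the fields $t^{-1}\exp_v^{-1}\Phi^t(v)$ converge to $f$ uniformly on $\tilde B$ as $t\downarrow0$.
Fix a compact neighborhood $B'\subset\interior\tilde B$ of the zeros of $f$ in $\tilde B$.
For small $t$ we have $B'\subset O_t$, and all fixed points of $\Phi^t$ in $O_t$ lie in $\interior B'$.
Thus $I=\ind(-f,\tilde B)$ by (I1) and (I4).
The flow $\Phi|_A$ is conjugate by $\pi$ to a flow on $Q$ with velocity field $X$, so the same argument gives $I_A=\ind(-X,B)$.

We now compare them for large $t$.
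For $s\in[0,1]$ let $r_s(v)=X(\pi(v))+s\,z(v)$.
We claim that, for large $t$, none of the maps $r_s\circ\Phi^t$ has a fixed point in $C_t\setminus O_t$.
Otherwise there are $t_j\to\infty$, $v_j\in C_{t_j}$, $s_j\in[0,1]$, and $\tau_j\in[0,t_j]$ with
\[
v_j=r_{s_j}(\Phi^{t_j}(v_j)),\qquad p_j=\Phi^{\tau_j}(v_j)\in\partial\tilde B.
\]
Since $|z(\Phi^{t_j}(v_j))|\to0$, we may pass to a subsequence along which $v_j$ and $\Phi^{t_j}(v_j)$ have a common limit $x\in A$, and $p_j\to p\in\partial\tilde B$.
The forward orbit of $x$ lies in $\tilde B$ because $v_j\to x$.
Its backward orbit does too, because $\Phi^{t_j}(v_j)\to x$.
So $x\in S$.
If $\tau_j$ or $t_j-\tau_j$ has a bounded subsequence, then $p$ lies on the orbit of $x$.
If both tend to infinity, then the entire orbit of $p$ lies in $\tilde B$.
Either way $p\in S\cap\partial\tilde B$, which is empty.
This proves the claim.

For large $t$, the homotopy $r_s\circ\Phi^t$ on $O_t$ therefore has compact fixed point set, and (I2) gives $I=i(r_0\circ\Phi^t,O_t)$.
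The map $r_0\circ\Phi^t$ takes values in $A$ and agrees with $\Phi^t$ on $A$.
Hence $I=I_A$ by (I3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:negative}]
Suppose that $A$ is an asymptotically stable invariant set, and keep the notation above.
Let $Y(q)=G(0_q)$ and
\[
O'=\{q\in O\cap\interior B:|X(q)|<\varepsilon\}.
\]
The zeros of $f$ are the vectors $0_q$ with $Y(q)=0$, and those in $\tilde B$ lie in $A$.
It follows that the zero set of $Y$ in $O'$ is the compact set $Z=\{q\in B:X(q)=0=Y(q)\}$.
It also follows that the zeros of $f$ in $\tilde B$ and its zeros in $\pi^{-1}(O')$ are both exactly the vectors $0_q$ with $q\in Z$.

The homotopy $(v,G(sv))$, $s\in[0,1]$, does not change this zero set.
It joins $f$ to the field $(v,Y(\pi(v)))$, whose index in $\pi^{-1}(O')$ is $(-1)^n\ind(Y,O')$.
To see this, perturb $Y$ near $Z$ to have only nondegenerate zeros, and note that at each of them
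\[
\det\begin{pmatrix}0&\mathrm{Id}\\DY&0\end{pmatrix}=(-1)^n\det DY.
\]
By Lemma~\ref{lem:index}, $\ind(Y,O')=\pm\ind(X,B)\neq0$.

On the other hand, Assumption~\ref{as:negative} says that $Y|_{O'}$ is a section of $\cD$.
Use real coefficients twisted by the appropriate orientations, and let $\theta$ denote Thom classes.
The integer $\ind(Y,O')$ is the value of $Y^*\theta_{TQ}\in H^n(O',O'\setminus Z)$ on the fundamental class of $O'$ along $Z$.
With respect to $TO'=\cD\oplus\cD^\perp$, the section $Y$ is $(Y,0)$.
The product formula for Thom classes therefore gives
\[
Y^*\theta_{TQ}=Y^*\theta_{\cD}\smile e(\cD^\perp)=0,
\]
since the Euler class of $\cD^\perp\cong TO'/\cD$ vanishes.
Thus $\ind(Y,O')=0$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}
For the systems \eqref{eq:inputs} and actuated vector fields, global exponential stabilization of the graph by smooth feedback is possible exactly when local exponential stabilization is (Theorem~\ref{th:global}).
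Within this class, Assumption~\ref{as:positive} is the optimal hypothesis for stabilization at arbitrary rates (Theorem~\ref{th:main}).
For general systems, the obstruction of \cite{Kva26} is one case of an obstruction attached to every isolating neighborhood (Theorem~\ref{th:negative}).

Several questions remain open.
We have no global criterion when $X$ is not actuated, and Example~\ref{ex:one-torque} shows that the local one is then insufficient.
The positive results do not cover potential forces that the inputs cannot cancel.
When $X$ has zeros and the rank of the inputs varies, we prove only forward completeness.
For $n\geq2$ and generic $X$ with zeros, Corollary~\ref{cor:three} and Remark~\ref{rem:one} show that the least number of inputs for Theorem~\ref{th:main}(iii) is two or three, and we do not know which.
Finally, we do not know whether Theorem~\ref{th:negative} holds for every compact $B$ with no zeros of $X$ on its boundary.

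\end{document}
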